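# On the Cluster Points of the Cone Partitioning Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaumard and Meyer (1998) asserted that, when the cone partitioning algorithm with pure ω-subdivision runs forever at zero tolerance, all cluster points of its subdivision points are optimal. We disprove this, even for maximizing the Euclidean norm over a polytope with a unique optimal solution, and prove two replacements. First, in every infinite run in dimension $n$, the subdivision points within any fixed positive tolerance of the optimal value have lower density at least $\frac12 n^{-n^2}$. If arbitrary optimal solutions of the linear subproblems are allowed, this is sharp up to a constant factor in the exponent. Second, if the incumbent eventually becomes optimal, every cluster point is a convex combination of optimal solutions, although it need not be optimal itself.

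**Key words:** Cluster points, Cone partitioning, Counterexample, ω-Subdivision, Quasiconcave minimization

## 1. Introduction

Let $f$ be continuous and quasiconcave on $\mathbb R^n$, $n\ge2$, and let $P$ be a polytope with nonempty interior. Our subject is the problem

$$(CP)\qquad f^*=\min\{f(x)\mid x\in P\}.$$

The conical method goes back to Tuy [10], and its partitioning form to Bali [1] and Zwart [11]. At iteration $k$, a cone is split along the ray through the solution $\omega^k$ of a linear program. Jaumard and Meyer [6] and, independently, Locatelli [8] proved that the method stops for every positive tolerance, and that the incumbent values converge to $f^*$ at tolerance zero. Kuno and Ishihama [7] later gave another proof.

In [5], Jaumard and Meyer shortened their argument by means of a dual hyperplane. They also stated a stronger conclusion [5, Theorem 5]: in an infinite run, *every* cluster point of $\{\omega^k\}$ is optimal, rather than at least one. The proof of [5, Proposition 6] extracts a nested sequence from an arbitrary infinite family of selected cones. However, a finitely branching tree can contain infinitely many pairwise incomparable nodes, for instance those hanging off an infinite branch.

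We show that this gap cannot be closed, and determine what holds instead.

* For $n\ge7$, the assertion fails for $f(x)=-\|x\|^2$ with a unique optimal solution, whichever basic solutions of the linear programs are used. For large $n$, nearly all the $\omega^k$ can have nearly the worst feasible value (Theorem 9).
* For $n=9$, it fails even if the initial incumbent is optimal, whichever optimal solutions of the linear programs are used (Theorem 10).
* In every infinite run and for every $\eta>0$, the iterations with $f(\omega^k)\le f^*+\eta$ have lower density at least $\frac12n^{-n^2}$ (Theorem 4). With nonbasic solutions allowed, the worst case is $n^{-\Theta(n^2)}$ (Theorem 11).
* If the incumbent eventually becomes optimal, all cluster points lie in the convex hull of the optimal set (Theorem 5).

Finiteness for positive tolerance and convergence of the incumbent values are unaffected. Our examples are in particular infinite runs, whose existence was left open in [5]. Our positive results build on the dual hyperplane of [5].

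Sections 2 and 3 recall the operations and the algorithm. Section 4 contains the convergence theorems. Section 5 contains the examples, including two for simplicial and rectangular algorithms. Section 6 lists the remaining questions.

## 2. Basic operations

The material of this section comes from [5].

### 2.1. DELETION TEST

We write $P=K^0\cap P'$, where $K^0$ is a cone with apex $O$ and $n$ independent edges, and $P'$ is a polyhedron with $O$ in its interior. Thus $P'$ is given by finitely many inequalities $a\cdot x\le1$. Let $C$ be a simplex obtained by truncating $K^0$, which contains $\theta P$ for some $\theta>1$. The *γ-extension* along a ray from $O$ is the farthest point of the ray that lies in $C$ and satisfies $f\ge\gamma$.

To *test* a cone $K$, let $\gamma(K)$ be the current incumbent value and let $y^1,\dots,y^n$ be the $\gamma(K)$-extensions along the edges of $K$. Solve

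$$\rho(K)=\max\Big\{\sum_j\lambda_j\ \Big|\ \sum_j\lambda_jy^j\in P',\ \lambda\ge0\Big\},$$

and put $\omega(K)=\sum_j\lambda_jy^j$ for an optimal $\lambda$. Unless stated otherwise, any optimal $\lambda$ may be used. If $\rho(K)\le1$, then $f\ge\gamma(K)$ on $K\cap P'$ and $K$ is deleted.

Linear programming duality gives a vector $\alpha=\alpha(K)$ such that

$$\alpha\cdot x\le1\ \ (x\in P'),\qquad \alpha\cdot\omega(K)=1,\qquad \alpha\cdot y^j\ge1/\rho(K),\tag{1}$$

with equality in the last relation when $\lambda_j>0$ [5, Propositions 1 and 2]. These vectors are uniformly bounded, because $O$ is interior to $P'$.

### 2.2. ω-SUBDIVISION

For each $j$ with $\lambda_j>0$, a *child* of $K$ is formed by replacing the edge in position $j$ by the ray through $\omega(K)$. The children partition $K$.

PROPOSITION 1 (cf. [5, Proposition 4]). *If $L\subseteq K$ and $\gamma(L)\le\gamma(K)$, then*

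$$\alpha(K)\cdot y^j(L)\ge\frac1{\rho(K)}\ \text{ for all } j,\qquad 1\ge\alpha(K)\cdot\omega(L)\ge\frac{\rho(L)}{\rho(K)}.\tag{2}$$

*Proof.* Each edge of $L$ meets $\operatorname{conv}\{y^1(K),\dots,y^n(K)\}$ at a point of $C$ where $f\ge\gamma(L)$. The extension $y^j(L)$ lies at or beyond this point, so (1) gives the first inequality. The others follow by summation and from $\omega(L)\in P'$. □

## 3. Cone partitioning algorithm

The algorithm of [5], at tolerance zero, is as follows.

**Step 1 (initialization).** Take as incumbent the best of $O$ and the points where the edges of $K^0$ leave $P'$. Test $K^0$. Stop if it is deleted, and otherwise put it on the list.

**Step 2 (subdivision).** Remove a cone with largest $\rho$ from the list and form its children.

**Step 3 (deletion test).** Test the children and put those with $\rho>1$ on the list.

**Step 4 (update).** Replace the incumbent by the best of their points $\omega$, if this is an improvement.

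**Step 5 (stopping test).** Stop if the list is empty. Otherwise go to Step 2.

Let $K^k$ be the cone selected at iteration $k\ge1$, and put $\omega^k=\omega(K^k)$, $\rho^k=\rho(K^k)$. In Sections 3 and 4, the incumbent may also be improved by any other feasible points.

Suppose that $K\ne K^0$ is selected and that the ray through $\omega(K)$ is an edge of a descendant $L$. Since $\gamma(L)\le f(\omega(K))$, the extension on this edge is $\theta\omega(K)$ with $\theta\ge1$. By uniform continuity of $f$ on $C$, for each $\eta>0$ there is $\theta_\eta>1$ such that

$$f(\omega(K))\ge\gamma(L)+\eta\ \Longrightarrow\ \theta\ge\theta_\eta.\tag{3}$$

If this edge is replaced in some child of $L$, then (1) gives

$$\alpha(L)\cdot\omega(K)=\frac1{\theta\rho(L)}.\tag{4}$$

The next result is known [6, 8]. We include a proof so that nothing below depends on the faulty step.

PROPOSITION 2. *In an infinite run, $\rho^k$ decreases to $1$, every cone put on the list is eventually selected, and the incumbent values tend to $f^*$.*

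*Proof.* By (2) and Step 2, $\rho^k$ decreases to some $\rho^*\ge1$. The tree has an infinite branch. On it, some position is replaced at infinitely many cones $B_1\supset B_2\supset\cdots$, listed consecutively with $B_1\ne K^0$. For $i<j$, (2) and (4) give

$$\alpha(B_{i+1})\cdot\big(\omega(B_j)-\omega(B_i)\big)\ge(\rho^*-1)/\rho^1.$$

Since the $\alpha$'s are bounded and $P$ is compact, $\rho^*=1$. Hence no cone stays on the list forever.

Let $\bar f$ be the limit of the incumbent values. At iteration $k$, each $x\in P$ lies in a deleted or listed cone, which has $\rho\le\rho^k$. Quasiconcavity gives $f(x/\rho^k)\ge\bar f$, and so $f(x)\ge\bar f$. □

## 4. Convergence

Throughout this section the run is infinite.

### 4.1. DENSITY OF NEARLY OPTIMAL POINTS

Call a selected cone *η-bad* if $f(\omega(K))>f^*+\eta$.

PROPOSITION 3. *For every $\eta>0$ there is $k_\eta\ge1$ such that no path descending from the root contains more than $n^2$ η-bad cones selected after iteration $k_\eta$.*

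*Proof.* Otherwise there are paths with $n^2+1$ bad cones, all selected arbitrarily late. Extend each path to a child of its last cone. At $n+1$ of the bad cones, say $B_0\supset\dots\supset B_n$, the path replaces the same position. For $i<n$, let $L_i$ be the first cone after $B_i$ at which the path replaces this position again. Then $L_i\supseteq B_{i+1}$.

Take a sequence of such configurations whose selection times tend to infinity. Passing to a subsequence, assume that

$$\omega(B_i)\to w_i,\qquad \alpha(L_i)\to\alpha_i,\qquad \alpha(B_0)\to\bar\alpha.$$

All the values $\rho$ involved tend to $1$, and eventually $\gamma(L_i)\le f^*+\eta/2$. Hence (2)–(4) give

$$\bar\alpha\cdot w_j=1\ \ (0\le j\le n),\qquad \alpha_i\cdot w_j=1\ \ (j>i),\qquad \alpha_i\cdot w_i\le1/\theta_{\eta/2}<1.$$

So no $w_i$ lies in the affine hull of the later points. We obtain $n+1$ affinely independent points in a hyperplane of $\mathbb R^n$, which is impossible. □

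The lower and upper *densities* of a set $A$ of positive integers are the lower and upper limits of $|A\cap[1,k]|/k$.

THEOREM 4. *For every $\eta>0$, the set $\{k\mid f(\omega^k)\le f^*+\eta\}$ has lower density at least $\frac12n^{-n^2}$.*

*Proof.* Mark the selected cones that are not η-bad, and also those selected in the first $k_\eta$ iterations. By Proposition 3, every selected cone lies at most $n^2$ generations below a marked cone. Each marked cone accounts in this way for at most $1+n+\dots+n^{n^2}\le2n^{n^2}$ cones. Ancestors are selected before their descendants, so at least $\frac12kn^{-n^2}-k_\eta$ of the first $k$ selected cones are not η-bad. □

### 4.2. LOCATION OF THE CLUSTER POINTS

THEOREM 5. *Suppose that the incumbent is optimal from some iteration on. Then every cluster point of $\{\omega^k\}$ is a convex combination of optimal solutions lying on a common facet of $P'$.*

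*Proof.* Let $\omega^k\to w$ along a subsequence, and write

$$x^k=\omega^k/\rho^k=\sum_j\lambda^k_j\,y^j(K^k),\qquad \sum_j\lambda_j^k=1.$$

Refine the subsequence so that $\lambda^k\to\bar\lambda$ and $y^j(K^k)\to\bar y^j$. We may also assume that each position $j$ is of one of two kinds. Either it is *fixed*, meaning that its edge does not depend on $k$, or its edge was created at an ancestor $K^i$ with $i=i(j,k)\to\infty$. For large $k$ we have $\gamma(K^k)=f^*$, so $y^j(K^k)=\bar y^j$ in the fixed positions.

Consider a position of the second kind with $\bar\lambda_j>0$, and write $y^j(K^k)=\theta_k\omega^i$. By (1) and (2),

$$1\ge\alpha(K^i)\cdot x^k\ge(1-\lambda_j^k)/\rho^i+\lambda_j^k\theta_k.$$

Thus $\theta_k\to1$. It follows that $\bar y^j=\lim\omega^i\in P$, and (3) shows that $\bar y^j$ is optimal.

It remains to show that the fixed positions carry no weight in the limit. Put

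$$\mu=\sum_{j\text{ fixed}}\bar\lambda_j,\qquad u=\sum_{j\text{ fixed}}\bar\lambda_j\bar y^j,$$

and suppose that $\mu>0$. For a constant $0<\sigma<1$ and large $k$, the point

$$\tilde x^k=(1+\sigma\mu)x^k-\sigma u$$

is still a convex combination of the $y^j(K^k)$. Let $a\cdot x\le1$ be a constraint of $P'$.

If $a\cdot w=1$, then $a\cdot u\ge\mu$, because the remaining $\bar y^j$ with positive weight are feasible. Since $\rho^k>1$,

$$a\cdot\tilde x^k\le(1+\sigma\mu)/\rho^k-\sigma\mu<1/\rho^k.$$

If $a\cdot w<1$, then $a\cdot\tilde x^k<1/\rho^k$ also holds, provided that $\sigma$ is small and $k$ is large.

There are finitely many constraints, so $\rho^k\tilde x^k$ is interior to $P'$. It can then be scaled up, contradicting the maximality of $\rho^k$. Hence $\mu=0$.

Finally, $w$ lies on a facet of $P'$, and this facet contains every $\bar y^j$ with $\bar\lambda_j>0$. □

From any point of $P$, a standard descent reaches a vertex that is at least as good. One takes a chord through the point in its smallest face, moves to the better endpoint, and repeats at most $n$ times.

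COROLLARY 6. *Suppose that this descent is applied to every new incumbent. If the optimal set is convex, or if no facet of $P'$ contains two optimal solutions, then all cluster points of $\{\omega^k\}$ are optimal. If the optimal solution is unique, the whole sequence converges to it.*

*Proof.* The incumbent values belong to a finite set and tend to $f^*$, so Theorem 5 applies. □

## 5. Nonoptimal cluster points

In the conical examples, $f=-g$ or $f=-g^2$. Here $g$ is convex, positively homogeneous and positive on $K^0\setminus\{O\}$, with $\max_Pg=1$. We choose $C$ to contain $K^0\cap\{g\le1\}$.

Let $\ell_K$ be the linear function that agrees with $g$ on the edges of $K$, and put

$$U(K)=\max\{\ell_K(x)\mid x\in K\cap P'\}.$$

If $\bar g\le1$ is the value of $g$ at the incumbent when $K$ is tested, then $\rho(K)=U(K)/\bar g$. The possible points $\omega(K)$ are the maximizers of $\ell_K$, whatever the incumbent. Note also that $g\le\ell_L\le\ell_K$ on any subcone $L$ of $K$.

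### 5.1. AN INFINITE BRANCH

Consider the vectors

$$u_0=(1,1,0),\quad u_1=(-1,0,1),\quad u_2=(1,-1,-1),$$
$$u_3=(-1,1,0),\quad u_4=(1,0,1),\quad u_5=(-1,-1,-1),$$

with indices modulo $6$. They are the vertices of a triangular prism with $O$ in its interior. Let $N$ be its gauge. A set of these vertices lies in a facet if its indices have the same parity or omit a residue modulo $3$.

The linear map $(\xi_1,\xi_2,\xi_3)\mapsto(-\xi_1,-\xi_3,\xi_2-\xi_3)$ sends $u_t$ to $u_{t+1}$. Checking $t=0$, with $a_0=(5,2,8)$, therefore shows that

$$u_{t+4}=2u_t+3u_{t+1}+2u_{t+2},\qquad u_t+2u_{t+1}+2u_{t+2}+u_{t+3}=0,\tag{5}$$

and that there are vectors $a_t$ with

$$(a_t\cdot u_{t+j})_{j=0,\dots,5}=(7,\,3,\,-5,\,-3,\,13,\,-15).\tag{6}$$

Any three consecutive $u_t$ are linearly independent.

We use variables $x=(\xi,z,h)\in\mathbb R^{3b}\times\mathbb R^b\times\mathbb R$, with $b=1$ or $b=2$ *blocks*. Let $\bar z$ be the sum of the coordinates of $z$. For one block, put

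$$X_t=(2^{-t}u_t,\ 1,\ 11\cdot2^{-t}),\qquad d=(0,0,-1),\qquad v=(0,1,0).$$

For two blocks, $X_t$ and $v$ are placed in the first block. In the second we place

$$X'_t=(\tfrac34 2^{-t}u_t,\ 1,\ \tfrac34\cdot11\cdot2^{-t}),\qquad v'=(0,1,0),$$

the coordinate $h$ being shared.

Take a finite list of vectors of $\mathbb R^{3b}$ with positive *prices*, containing each $u_j$ in each block at price $13$. Let $\Psi(\xi)$ be the least total price of a nonnegative combination of the list equal to $\xi$. A linear form whose value on each listed vector is at most its price is a lower bound on $\Psi$. Equality holds precisely on the cone generated by the vectors whose price it attains. Define the polyhedral function

$$p(x)=\bar z+\max\{\tfrac2{11}h,\ 2\Psi(\xi)-\tfrac{24}{11}h\}.\tag{7}$$

In this subsection $g$ is the Euclidean norm and $P'=\{p\le1\}$. The cone $K^0$ is generated by $d$ and $X_{t_0},\dots,X_{t_0+3}$, together with $X'_{t_0},\dots,X'_{t_0+3}$ if $b=2$. By (5), these generators are independent and $K^0$ contains $v$ (and $v'$). The integer $t_0$ is always chosen last, and sufficiently large.

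PROPOSITION 7. *(a) On $K^0$ we have $\|x\|\le p(x)$, with equality only on the rays through $v$ (and $v'$).*

*(b) Let $K_t$ have independent generators $d$, $X_{t+i}$ $(i\in I)$ and $X'_{t+j}$ $(j\in J)$, where $I,J$ are fixed and $t$ runs through one class modulo $6$. Let $(\xi(\lambda),z(\lambda),h(\lambda))$ be the convex combination, with weights $\lambda$, of the generators other than $d$. Then*

$$\Gamma(\lambda)=2^t\big(h(\lambda)-\Psi(\xi(\lambda))\big)$$

*does not depend on $t$, and*

$$U(K_t)=1+2^{-t}\max\Gamma+O(4^{-t}).$$

*The normalized weights of optimal solutions accumulate only at maximizers of $\Gamma$. If $\Gamma$ has a unique maximizer, then for large $t$ the optimal solution is unique, has exactly these normalized weights, and satisfies $13h=11\Psi(\xi)$.*

*Proof.* (a) Write $h=h^+-h^-$. From (7),

$$p\ge\bar z+h^-+(\Psi(\xi)+|h|)/13.$$

On $K^0$, both $\|\xi\|$ and $h^+$ are $O(2^{-t_0})\bar z$. Hence

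$$\|x\|\le\bar z+h^-+O(2^{-t_0})(\|\xi\|+h^+).$$

Since $\Psi$ dominates a positive multiple of the norm, $\|x\|<p(x)$ unless $\xi=0$ and $h=0$. In that case the assertion reduces to $\|z\|\le\bar z$ for $z\ge0$, with equality only on the axes.

(b) We maximize $\ell_{K_t}/p$ over the rays of $K_t$. The ray $d$ gives $11/24$. On the other rays, normalize $\lambda$ and let $\tau\ge0$ be the weight of $d$. The numerator is $1+E(\lambda)+\tau$, where $E$ is linear and $O(4^{-t})$.

By convexity, $13h(\lambda)\ge11\Psi(\xi(\lambda))$. As $\tau$ grows, the ratio increases strictly until $13h=11\Psi$, where it is close to $1$. It then decreases strictly towards $11/24$. Its maximum over $\tau$ is therefore

$$1+\frac{2^{-t}\Gamma(\lambda)+E(\lambda)}{1+\frac2{13}\Psi(\xi(\lambda))}.\tag{8}$$

The fraction, multiplied by $2^t$, equals $\Gamma+O(2^{-t})$ uniformly. This proves the expansion and the claim on accumulation points.

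Divide the simplex of weights into finitely many polytopes, independent of $t$, on which $\Psi(\xi(\lambda))$ is linear. A unique maximizer of $\Gamma$ is a vertex of every piece containing it. For large $t$ it gives a larger value in (8) than all other vertices. On each piece, (8) is a ratio of affine functions, so its value at any point is a weighted average of its vertex values. Uniqueness follows. □

For one block, let $[I]$ be the cone generated by $d$ and the $X_i$, $i\in I$. Put

$$I_t=t+\{0,1,2,3\},\qquad J_t=t+\{0,1,3,4\},$$
$$M_t=[I_t],\qquad S_t=[t+\{0,2,3,4\}].$$

The boundary point of $P'$ on the ray $X_t$ has norm

$$\nu_t=1-2\cdot2^{-t}+O(4^{-t}),$$

which increases with $t$ for large $t$.

PROPOSITION 8. *Let $b=1$. Suppose that the value of every $a_t$ on every listed vector other than the $u_j$ is strictly below its price. For $t\ge t_0$:*

*(a) The points $\omega(M_t)$ and $\omega(S_t)$ are unique and lie on the rays $X_{t+4}$ and $X_{t+6}$, respectively. Also $U(M_t)=1+4\cdot2^{-t}+O(4^{-t})$ and $U(S_t)>1$.*

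*(b) The children of $M_t$ and $S_t$ are $M_{t+1}$, $S_t$ and six other cones, called the side cones of index $t$.*

*(c) If $\Psi\ge12N$, each of these side cones has $U\le1-2^{-t-6}+O(4^{-t})$. If $\Psi=13N$, its value $U$ is the largest $\nu_j$ among its edges $X_j$.*

*Proof.* We have $\Psi(\xi)\ge a_t\cdot\xi$, with equality only on the ray $u_{t+4}$. Hence

$$\Gamma(\lambda)\le\sum_j\lambda_j2^{-j}(11-a_t\cdot u_{t+j}).$$

For $j=-2,0,1,2,3$, the coefficients of $\lambda_j$ are $-8,4,4,4,\frac74$. So $\Gamma\le4$ for both $M_t$ and $S_{t-2}$. Equality requires that $\lambda$ be supported on $\{0,1,2\}$ and that $\xi(\lambda)$ lie on the ray $u_{t+4}$. By (5), this happens exactly for $\lambda=(\frac18,\frac38,\frac12)$. Now (a) follows from Proposition 7 and the identity

$$X_{t+4}=\tfrac18X_t+\tfrac38X_{t+1}+\tfrac12X_{t+2}+\tfrac{33}8\,2^{-t}d.$$

Thus $M_t$ and $S_t$ have four children each, which gives (b). Two side cones have lost the edge $d$. The other four have index sets

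$$t+\{0,1,3,4\},\quad t+\{0,3,4,6\},\quad t+\{0,2,4,6\},\quad t+\{0,2,3,6\}.$$

On the first two, $p=z+2h/11$ is linear, so $U=\max\nu_j\le\nu_{t+6}$.

Each of the four index sets belongs to a facet of the prism, so $N$ is linear on the corresponding combinations. If $\Psi\ge12N$, then $\Gamma\le-\sum\lambda_j2^{-j}\le-2^{-6}$. If $\Psi=13N$, the optimal weight of $d$ is zero, and again $U=\max\nu_j$. □

### 5.2. A UNIQUE OPTIMAL SOLUTION

THEOREM 9. *Let $s,n$ be integers with $2\le s\le n-5$. There is a rational instance in $\mathbb R^n$ with $f=-\|\cdot\|^2$, $f^*=-1$ and a unique optimal solution, having the following property. Every run that uses basic optimal solutions is infinite, and the set $\{k\mid f(\omega^k)<-1/s\}$ has upper density at most*

$$\frac1{1+3s^{\,n-5-s}}.$$

*In particular, $\{\omega^k\}$ has a nonoptimal cluster point.*

Here the worst feasible value is $0$. With $s=\lfloor n/2\rfloor$, all but a superexponentially small proportion of the points $\omega^k$ come within $O(1/n)$ of that value.

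*Proof.* Take one block with $\Psi=13N$, and add variables $w\in\mathbb R^r$, $r=n-5$. Put

$$q(w)=\max\Big\{\sum_jw_j,\ sw_1,\dots,sw_r\Big\},$$
$$P'=\{p(x)+q(w)\le1\},\qquad K^0=M_{t_0}\times\mathbb R^r_+.$$

For $w\ge0$ we have $\|w\|^2\le q(w)^2/s$. By Proposition 7(a), $(v,0)$ is the unique optimal solution.

*The tree.* For $K=K_1\times K_2$, the polytope $K\cap P'$ is the convex hull of $K_1\cap\{p\le1\}$ and $K_2\cap\{q\le1\}$, placed in their coordinate subspaces. So $U(K)=\max\{U_1,U_2\}$, where $U_i$ is the value of the factor $K_i$. A basic solution lies in one factor, and the children are again products.

Suppose that $K_2$ has at least $s$ coordinate axes among its edges, and that each other edge has at least two positive coordinates. Then $\ell_{K_2}(w)\le\sum w_j$, with equality exactly when only the axes are used. Hence $U_2=1$. Every maximizer uses only axes, and uses at least $s$ of them because $w_j\le1/s$.

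The cones $M_t\times\mathbb R_+^r$ and $S_t\times\mathbb R_+^r$ are therefore split as in Proposition 8, and the run is infinite. We keep the names $M_t$, $S_t$ and "side cone" for the products with $\mathbb R^r_+$.

A side cone has $U_1<1=U_2$ and is split in the second factor. When its descendants are tested, $U_1\le\bar g$ by Proposition 8(c), so any of them with $\omega$ in the first factor is deleted. Thus every selected cone other than the $M_t$ and $S_t$ has $\|\omega\|^2\le1/s$. Moreover, each side cone has at least $s^{r-s}$ descendants at depth $r-s$, and these and their ancestors within the side cone have $U=1$.

*The order of selection.* Let *period $t$* run from the selection of $M_t$ until just before that of $M_{t+1}$. Apart from the first iteration, throughout period $t$ we have

$$\nu_{t+4}\le\bar g\le1-2^{-t-7}.\tag{9}$$

Indeed, $\omega(M_t)$ has been found, and no point found so far has norm above $\nu_{t+6}$. For $t>t_0$, it follows that

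$$1+3\cdot2^{-t}\le\rho(M_t)\le1+5\cdot2^{-t}.\tag{10}$$

(For $t=t_0+1$, use the initial bound $\bar g\ge\nu_{t_0+3}$.) A cone tested in period $t$ with $U\ge1-2^{-t-8}$ has $\rho>1+2^{-t-8}>\rho(M_{t+11})$. Therefore:

$$\text{a cone tested in period }t\text{ with }U\ge1-2^{-t-8}\text{ is selected by the end of period }t+10.\tag{11}$$

So all the descendants counted above, for the six side cones of index $t$, are selected within a bounded number of periods after $t$. At any iteration of period $T$, at most $2T+O(1)$ cones $M_t,S_t$ have been selected, and at least $6s^{r-s}T-O(1)$ others. The density bound follows. □

### 5.3. AN OPTIMAL INCUMBENT

Theorem 9 shows that the hypothesis of Theorem 5 cannot be dropped. The next example shows that the convex hull in its conclusion is also needed.

THEOREM 10. *There is a rational instance in $\mathbb R^9$ with $f=-\|\cdot\|^2$ and exactly two optimal solutions $v,v'$, on which every run is infinite and $\{\omega^k\}$ has a cluster point strictly between $v$ and $v'$. This holds for all choices of optimal solutions of the linear programs, and even if the initial incumbent is optimal.*

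*Proof.* Take two blocks, and add the vector $(u_0,u_3)$ to the list at price $21$. By Proposition 7(a), the optimal solutions are $v$ and $v'$. Let $[I,J]$ be the cone generated by $d$, the $X_i$ $(i\in I)$ and the $X'_j$ $(j\in J)$.

Two different entries of (6) have sum at most $20$. So the forms $(a_t,a_t)$ and $(a_{t+1},a_t)$ are lower bounds on $\Psi$, and are strict on the added vector. The same is true of $(e,a_0)$, $(e,0)$ and $(0,e)$, where $e=(0,12,12)$.

Bound $\Gamma$ as in Proposition 8. The table gives the largest coefficient in each block.

| Cone | Form | First block | Second block | Ray of $\omega$ |
|---|---|---|---|---|
| $[I_t,I_t]$ | $(a_t,a_t)$ | $4$ | $3$ | $X_{t+4}$ |
| $[I_{t+1},I_t]$ | $(a_{t+1},a_t)$ | $2$ | $3$ | $X'_{t+4}$ |
| $[J_t,I_t]$, $t\equiv0 \pmod 6$ | $(e,a_0)$ | negative | $3$ | $X'_{t+4}$ |

In each row, $\Gamma$ has a unique maximizer, with weights $(\frac18,\frac38,\frac12)$ in the block having the larger coefficient. This gives the last column, and shows that $U>1$.

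Such cones are never deleted, and they are all selected by Proposition 2. The children in the first row include $[I_{t+1},I_t]$ and $[J_t,I_t]$. Those in the second include $[I_{t+1},I_{t+1}]$, and those in the third include $[J_t,J_t]$.

Consider $[J_t,J_t]$ with $t\equiv0\pmod 6$. The forms $(e,0)$ and $(0,e)$ show that $\Gamma<0$ whenever all the weight lies in one block. On the other hand, the weights $\frac3{35}$ on $X_t$ and $\frac{32}{35}$ on $X'_{t+3}$ give $\xi=\frac3{35}2^{-t}(u_0,u_3)$, so

$$\Gamma\ge\tfrac3{35}(22-21)>0.$$

These cones therefore have $U>1$ and are selected. Every maximizer of $\Gamma$ puts positive weight on both blocks. At their points $\omega$, both $\xi$ and $h$ tend to zero, and $\bar z$ tends to $1$. By Proposition 7(b), these points accumulate only in the open segment between $v$ and $v'$. □

The proof applies to any selection rule under which no cone with $U>1$ waits forever, including subdivision generation by generation as in [1].

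### 5.4. SHARPNESS OF THE DENSITY BOUND

THEOREM 11. *Let $n=5+m+s$ with $m,s\ge1$. There are an instance with a concave objective and a unique optimal solution, a number $\eta>0$, and an infinite run in which $\{k\mid f(\omega^k)\le f^*+\eta\}$ has upper density at most $48/(s!)^m$. The run uses suitably chosen optimal solutions, which in general are not basic.*

For $m$ and $s$ close to $n/2$, this bound is $n^{-(1/4-o(1))n^2}$. The idea is to replace one position $m$ times among bad cones, and then to make $s$ copies of that position.

*Proof.* Use one block, variables $w_1,\dots,w_m$, and $s$ further variables whose sum is denoted by $w_0$. Put

$$W=\sum_{j=0}^mw_j,\qquad \beta=1-2^{-10n^2-8},\qquad \zeta=\frac{1-\beta}\beta,\qquad c_j=24+\frac jm.$$

With $\bar u=u_0+u_1=u_3+u_4$, define

$$\Psi(\xi,w)=\min_{\sigma\ge0}\Big\{13N\Big(\xi-\sum_{j=0}^m\sigma_j\bar u\Big)+\sum_{j=0}^m\big(c_j\sigma_j+2(\sigma_j-w_j)^+\big)\Big\}.$$

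This function is convex, positively homogeneous and polyhedral. Let $p(x,w)$ be (7) with this $\Psi$, and set

$$P'=\{p(x,w)+W\le1,\ W\le\beta\},\qquad K^0=M_{t_0}\times\mathbb R_+^{m+s},$$
$$g=\max\{\|x\|,W\},\qquad f=-g,\qquad\eta=(1-\beta)/2.$$

*Step 1: few cones are not η-bad.* Let $\Psi_0$ be defined by the list consisting of the $u_j$ and of $\bar u$ at price $24$. It satisfies the hypothesis of Proposition 8, and

$$12N\le\Psi_0\le\Psi(\cdot,w)\le13N\qquad(w\ge0).$$

In particular, $(v,0)$ is the unique optimal solution. If $U_1$ denotes the value of $K_1$ for $\Psi_0$, then the feasible points of $K=K_1\times\mathbb R_+^{m+s}$ satisfy

$$\ell_K\le U_1(1-W)+W.\tag{12}$$

Since $\Psi_0=13N$ on the rays $u_j$, the cones $M_t$ and $S_t$ are split exactly as before.

Feasible points of a side cone have $g\le\max\{U_1,\beta\}$. So Proposition 8(c) yields (9), and hence (10) and (11).

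A side cone of index $t>t_0$ has $U\le1$, and thus $\rho\le1/\nu_{t+4}$. By (10), it is not selected before period $t+4$. From then on,

$$\bar g\ge\nu_{t+8}=1-2^{-t-7}+O(4^{-t}).$$

For any proper descendant that is put on the list, (12) and Proposition 8(c) now give $1-W\le2/3$ at its point $\omega$. Hence $g(\omega)\le\beta$, and the descendant is η-bad. For index $t_0$, the same holds with finitely many exceptions.

Only $M_t$, $S_t$ and the six side cones remain. So at most $8T+O(1)$ cones that are not η-bad are selected up to period $T$.

*Step 2: two estimates.* We first treat $w_0$ as a single variable. Fix $t\equiv0\pmod6$ and put $\delta=2^{-t}$. We follow a path of bounded length from the side cone $[J_t]\times\mathbb R_+^{m+1}$, keeping the five edges of $[J_t]$. The constants in $O(\cdot)$ may depend on $n$, but not on $t$ or $t_0$.

The other positions $0,\dots,m$ initially hold the axes $e_0,\dots,e_m$. Normalize their edges by $W=1$. Say that an edge has *type $j$* if it is the axis $e_j$, or has the form

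$$(\zeta v,\ e_j)+O(\delta).$$

Such edges have $g=1$. Suppose that all these positions hold typed edges, and that the axis $e_m$ is present.

If an edge of type $i$ is present, then

$$1-U\le(1-\beta)(c_i-22+\zeta)\,\delta/24+O(\delta^2).\tag{13}$$

To see this, start from $\frac13X_{t+3}+\frac23X_{t+4}$, which has $\xi=\delta\bar u/24$ and $h=22\delta/24$. Add the edge of type $i$ with weight $\delta/24$, so that $\Psi\le c_i\delta/24+O(\delta^2)$. Add $d$ with weight $\tau=(22-\frac{11}{13}c_i)\delta/24>0$. Then

$$p\le1+\tau+(c_i-22+\zeta)\delta/24+O(\delta^2),\qquad \ell-W=1+\tau+O(\delta^2).$$

Scale so that $p=1-\beta$, and add $e_m$ until $W=\beta$. This gives (13).

Conversely, a feasible solution of value $\ell\ge1-\delta$ that uses no type below $j$ satisfies

$$1-\ell\ge(1-\beta)(c_j-22)\,\delta/24-O(\delta^2).\tag{14}$$

Let $\lambda_l$ be the weight of $X_{t+l}$, $l\in\{0,1,3,4\}$, and put $\Lambda=\sum\lambda_l\le1$. Let $\tau$ be the weight of $d$, and $\mu$ the total weight of the typed edges that are not axes. Then

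$$\ell=W+\Lambda+\tau+O(\delta^2).$$

Averaging the two terms in (7) gives $p\ge z+\Psi-h$, and therefore

$$1-\ell\ge\mu(\zeta-O(\delta))+\Psi(\xi,w)-11\delta\sum_l\lambda_l2^{-l}-O(\delta^2).\tag{15}$$

As $\Psi\ge0$, we get $\mu=O(\delta)$. The inequality $p\ge z-24h/11$ similarly gives $\tau=O(\delta)$. Consequently

$$\Lambda\ge1-\beta-O(\delta),\qquad \xi=\delta\sum_l\lambda_l2^{-l}u_l+O(\delta^2),\qquad w_i=O(\delta^2)\ \ (i<j).$$

Put $\kappa=c_j-22\in[2,3]$ and $a=(0,11,11)+\frac\kappa{12}(1,5,7)$. Then $a\cdot u_l\le13$ for all $l$, and $a\cdot\bar u=c_j$. The definition of $\Psi$ gives

$$\Psi(\xi,w)\ge a\cdot\xi-\sum_{i<j}w_i.$$

For $l=0,1,3,4$, the numbers $2^{-l}(a\cdot u_l-11)$ are $\frac\kappa2,\frac\kappa4,\frac\kappa{24},\frac\kappa{24}$. Substitution in (15) proves (14).

*Step 3: the path.* There are stages $i=0,\dots,m-1$. At the start of stage $i$, positions $0,\dots,i$ have type $i$ and the later positions hold their axes.

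As long as an edge of type $i$ remains, every optimal solution uses one. This follows from (13) and from (14) with $j=i+1$, because $c_{i+1}-c_i>\zeta$.

Every optimal solution also has $W=\beta$. Otherwise, since $U<1$ by (14), moving slightly towards $e_m$ would improve it. The estimates of Step 2 then give $x=(1-\beta)v+O(\delta)$.

Take an optimal solution, and let $\sigma$ attain the minimum defining $\Psi(\xi,w)$. Then $\sigma=O(\delta)$. On each axis $e_j$, retain the smaller of its present weight and $\sigma_j$, and transfer all the excess to $e_{i+1}$. This preserves $x$, $W$ and $\ell$, and does not increase $\Psi$. We obtain an optimal solution whose ray has type $i+1$.

Choose this solution, and pass to a child in which an edge of type $i$ is replaced. After $i+1$ such steps, stage $i+1$ begins. Position $0$ is replaced once in each stage, so $m$ times in all.

*Step 4: copies.* Now restore the $s$ variables whose sum is $w_0$. Position $0$ becomes $s$ positions, whose edges are identical once these variables are summed. Both $g$ and $P'$ depend on these variables only through their sum.

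When the path calls for replacing position $0$, distribute its weight equally over the copies not yet replaced. After one copy is replaced, the same summed solution remains available with the same value, as long as another copy remains. It is still optimal, because $U$ cannot increase in a child. The copies are thus replaced in all $s!$ orders, and after each order they are identical again.

We obtain $(s!)^m$ distinct paths, each of length at most $n^2$. By (13), all their cones have

$$U\ge1-(1-\beta)2^{-t}=1-2^{-t-10n^2-8}.$$

Applying (11) inductively, a cone at depth $l$ on these paths is tested by period $t+10l$ and selected by period $t+10l+10$. At any iteration of period $T$, at least $(s!)^mT/6-O(1)$ cones have therefore been selected. Comparison with Step 1 proves the theorem. □

### 5.5. SIMPLICIAL AND RECTANGULAR SUBDIVISIONS

The simplicial algorithm [4, 9] minimizes, over the feasible part of a simplex, the affine function interpolating the objective at its vertices. With ω-subdivision, it selects a simplex of least bound and splits it radially at the minimizer.

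The rectangular algorithm of Falk and Soland [3] treats separable objectives, replacing each term by its convex envelope on a box. In the version considered here, it selects a box of least bound and splits it at the minimizer, in a coordinate with the largest envelope error. Benson [2] stated an "every accumulation point" result for algorithms of this family. We make no claim about versions other than the one just described.

PROPOSITION 12. *The subdivision points can have a nonoptimal cluster point*

*(a) in the simplicial algorithm, for a smooth strictly concave objective on a polytope of dimension $8$;*

*(b) in the rectangular algorithm, for a separable concave quadratic objective with a unique minimizer on a compact convex subset of $\mathbb R^3$.*

*Proof.* (a) In the setting of Theorem 10, intersect all cones with the hyperplane $H=\{\bar z-h=1\}$. Start from the simplex $K^0\cap H$, and minimize $\frac{13}{11}h-\|x\|$ over its part where $13h\ge11\Psi(\xi)$. The objective is smooth and strictly concave on $H$. On the feasible set it equals $p(x)-\|x\|-1$, so its minimizers are $v$ and $v'$.

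The subproblem on $K\cap H$ amounts to maximizing $(\ell_K-\bar z-\frac2{11}h)/(\bar z-h)$ over the feasible rays. This ratio increases with the weight of $d$, so again $13h=11\Psi$. Its value is the fraction in (8) with the denominator replaced by $1-\frac{11}{13}\Psi$. The proof of Proposition 7(b) applies unchanged.

Hence the simplices corresponding to the cones of Theorem 10 are split in the same way and have bounds below the optimal value. Locatelli and Raber [9] proved that the algorithm is finite for every positive tolerance when the objective is concave and the feasible set is a polytope. So only finitely many simplices can be selected ahead of any one of these. All of them are selected, and the same conclusion follows.

(b) Put $q=-2/5$, $c=15/8$ and $\sigma=116/375$. Let $Q$ be the closed convex hull of the points

$$A_t=(q^t,\ cq^{2t},\ 0),\qquad B_t=(\sigma q^t,\ c\sigma^2q^{2t},\ \tfrac12),\qquad t\ge0.$$

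Minimize $-x_1^2+x_2+x_3(1-x_3)$ on $Q$, starting from the box $[q,1]\times[0,2]\times[0,1]$. Since $x_2\ge cx_1^2$ and $0\le x_3\le\frac12$ on $Q$, the unique minimizer is $O$, with value $0$.

If only the first interval has been changed, and it has endpoints $a,b$, the relaxed objective is $x_2-(a+b)x_1+ab$. On the surface $x_2=cx_1^2$, it is least exactly when $x_1=4(a+b)/15$.

For the endpoints $q^t,q^{t+1}$, the unique solution is therefore $A_{t+2}$, and the bound is negative. Only the first coordinate has a positive error. The split produces the endpoints $q^{t+1},q^{t+2}$ and $q^t,q^{t+2}$. For the latter box, the unique solution is $B_t$, with bound

$$q^{2t}\Big(\tfrac4{25}-\tfrac2{15}\big(\tfrac{29}{25}\big)^2\Big)<0.$$

A box with bound at most $-\eta<0$ is split in a coordinate with error $(x_i-a)(b-x_i)\ge\eta/2$. This shortens a side by at least $\eta/4$. There are thus finitely many such boxes, and every box with negative bound is selected. So all the $B_t$ are subdivision points. They tend to $(0,0,\frac12)$, whose value is $\frac14$. □

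## 6. Conclusion

The subdivision points of the cone partitioning algorithm need not approach the optimal set, and in high dimension nearly all of them may stay far from it. In every infinite run, a proportion bounded below in terms of the dimension alone does come arbitrarily close. Once an optimal incumbent is known, the whole sequence approaches the convex hull of the optimal set.

Two questions remain. We do not know the smallest dimension in which the conical algorithm can have a nonoptimal cluster point. Also, if only basic solutions are used, Theorems 4 and 9 (with $s$ near $n/\log n$) place the worst density between $\frac12n^{-n^2}$ and $n^{-(1-o(1))n}$, and we have not determined its order.
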